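# Spectral stability of learned output kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned output kernel is often read as a map of the relationships between classes or tasks. We ask how much this map can change when the data change, measuring both in spectral norm. For the Frobenius penalty, a perturbation $\delta$ of the labels moves the kernel by $O(\delta\log\log(1/\delta))$, uniformly over all input kernels and all numbers $m$ of outputs. This modulus is sharp. As a consequence, the sample size needed to learn the kernel grows with the sum, rather than the product, of $m$ and the degrees of freedom of the input kernel. When the two are comparable, order $\log m$ examples per class are necessary and sufficient. The trace penalty behaves in the opposite way. On well conditioned data, a perturbation of size $m^{-\alpha}$, for any $\alpha<1/2$, can reverse the sign of a similarity of constant size. The exponent $1/2$ is optimal, and independent noise can trigger the instability.

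## 1. Introduction

Dinuzzo et al. (2011) learn a vector-valued function together with a positive semidefinite matrix $L$ that couples its $m$ components, penalizing the Frobenius norm of $L$. They then threshold $L$ and interpret the resulting graph. Their largest example has 256 classes and 30 examples per class, so that $L$ has more free entries than there are examples. This raises the question of whether such a graph would survive a small change in the data, and whether the penalty matters.

The spectral norm suits this question. It controls every entry of $L$, every eigenvalue, and the well separated eigenspaces used for clustering. It is also the norm in which noise spread over many outputs is small. Convexity gives stability only in Frobenius norm, and converting that bound loses a factor $\sqrt m$.

Earlier analyses concern prediction. They give stability for a fixed operator-valued kernel (Audiffren & Kadri, 2013) or a learned combination of scalar kernels (Cortes et al., 2009), and risk bounds for learned output kernels (Sindhwani et al., 2013). The usual alternative to the Frobenius penalty is the trace (Dinuzzo & Fukumizu, 2011), which amounts to nuclear norm regression (Argyriou et al., 2008). For that problem there are error bounds in Frobenius norm (Negahban & Wainwright, 2011), spectral bounds under low rank and restricted isometry (Xia, 2014), and criteria for local Lipschitz continuity in a fixed dimension (Nghia, 2024).

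The closest result comes from operator theory. Improving on Kato (1973), Aleksandrov & Peller (2011) proved that $Y\mapsto(Y^TY)^{1/2}$ has modulus of continuity $\delta\log\log(1/\delta)$ on the unit ball. Their theory concerns spectral functions, and so applies when the input kernel matrix is a multiple of the identity. For a general input kernel, $L$ is defined only implicitly, by an equation in noncommuting matrices.

We obtain four results. First, with the Frobenius penalty the learned kernel has this same sharp modulus, with a constant independent of the input kernel (Section 3). Second, we derive a sample size bound and a nearly matching lower bound (Section 4). Third, the trace penalty and nearby Schatten penalties really do lose almost the whole factor $\sqrt m$ (Section 5.2). Finally, this loss can occur under independent noise, on data where the Frobenius penalty is consistent (Section 5.3). All the results concern the exact minimizer, however it is computed.

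## 2. Learned output kernels

### 2.1. Notation

We write $\|\cdot\|$ for the spectral norm of an operator or the norm of a vector, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $A^T$ for the adjoint. The letter $c$ denotes positive universal constants that may change from line to line, and $c_0$ denotes a sufficiently small one. Let
$$\omega_m(u)=\log\big(2+\min\{m,\log(1+u)\}\big).$$

The input kernel has a bounded feature map $\varphi$ into a separable Hilbert space $\mathcal F$. Given $\ell$ examples $(x_i,y_i)$, let $\Phi:\mathcal F\to\mathbb R^\ell$ have rows $\varphi(x_i)^T$, let $K=\Phi\Phi^T$, and let $Y\in\mathbb R^{\ell\times m}$ have rows $y_i^T$.

### 2.2. Optimality conditions

For $\lambda>0$ and $p\ge1$, consider
$$\min_{L\succeq0,\;C}\ \frac{\|Y-KCL\|_F^2}{2\lambda}+\frac{\langle C^TKC,L\rangle}{2}+\frac{\operatorname{tr}L^p}{p}.\tag{1}$$
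The Frobenius penalty is $p=2$ and the trace penalty is $p=1$. For fixed $L$, we always take the optimal $C$ that solves
$$KCL+\lambda C=Y.\tag{2}$$
The learned function is $x\mapsto W^T\varphi(x)$ with $W=\Phi^TCL$, and the fitted values are $\widehat Y=\Phi W$. Eliminating $C$ leaves
$$f(L)=\max_C\Big[\langle C,Y\rangle-\tfrac\lambda2\|C\|_F^2-\tfrac12\langle C^TKC,L\rangle\Big]+\tfrac1p\operatorname{tr}L^p,$$
which is convex and coercive. With the convention $L^0=I$, its minimizers are characterized by
$$\nabla f(L)=L^{p-1}-\tfrac12C^TKC\succeq0,\qquad \nabla f(L)\,L=0.\tag{3}$$

The next lemma collects elementary consequences. For the formulas expressing $L$, see also Ciliberto et al. (2015) and Jawanpuria et al. (2015). Primes refer to a second label matrix $Y'$ with the same $K$ and $\lambda$, and $\Delta$ denotes a difference, such as $\Delta Y=Y-Y'$.

**Lemma 2.1.** *(a) The optimal $L$ is unique, and $W^TW=2L^{p+1}$.*

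*(b) Both $\|\Delta\widehat Y\|_F$ and $\|2\Delta\widehat Y-\Delta Y\|_F$ are at most $\|\Delta Y\|_F$.*

*(c) If $p=2$, then $L=\frac12C^TKC$ and*
$$Y^TY=\widehat Y^T\widehat Y+\lambda^2C^TC+4\lambda L^2=(2\widehat Y-Y)^T(2\widehat Y-Y)+8\lambda L^2.\tag{4}$$

*Proof.* For any two minimizers, expansion gives
$$2\langle\Delta C,\Delta\widehat Y\rangle=\langle\Delta(C^TKC),\Delta L\rangle+\langle(\Delta C)^TK\Delta C,L+L'\rangle.$$
The second term is nonnegative. By (3), the first is twice
$$\langle\Delta(L^{p-1}),\Delta L\rangle+\langle\nabla f(L),L'\rangle+\langle\nabla f'(L'),L\rangle\ge0.$$
Since $\Delta Y=\Delta\widehat Y+\lambda\Delta C$, part (b) follows. In particular $\widehat Y$ is unique. So is $W$, whose columns are orthogonal to $\ker\Phi$. The identity $L\nabla f(L)L=0$ now gives (a).

For $p=2$, the matrix $G=\nabla f(L)\succeq0$ satisfies $G^3=-\frac12GC^TKCG\preceq0$, so $G=0$. Hence $\widehat Y^TC=2L^2$, and (4) follows by expanding $\widehat Y\pm\lambda C$. □

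The same statements hold for a distribution $\mathcal D$ in place of a sample, with $L^2(\mathcal D)$ replacing $\mathbb R^\ell$. We denote by $L_*$ this *population kernel*, and by $\mu$ its regularization parameter. The corresponding sample problem has $\lambda=\ell\mu$.

## 3. Stability under the Frobenius penalty

Let $p=2$, and put $X=\Phi^TC/\sqrt2$ and $T(X)=XX^TX$. Then $L=X^TX$ and $W=\sqrt2\,T(X)$. Applying $\Phi^T$ to (2) gives
$$\frac{\Phi^T\Phi}{\lambda}\,T(X)+X=\frac{\Phi^TY}{\sqrt2\,\lambda}.\tag{5}$$
We will show that the difference of two solutions satisfies a Sylvester equation with one extra term, and that this term is a contraction in a suitable norm.

### 3.1. Sylvester equations

Estimate (6) below is a form of the operator arithmetic-geometric mean inequality (Bhatia & Davis, 1993). Estimate (7) is essentially a multiplier bound of Aleksandrov & Peller (2011). We prove it by the classical halving argument for triangular truncation (see Kwapień & Pełczyński, 1970).

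**Lemma 3.1.** *Let $P$ be a bounded, invertible, positive operator on $\mathcal F$. Let $R\succ0$ be a matrix of order $m$ with condition number at most $1+u$. Define $\|B\|_{P,R}=\|P^{1/2}B\|+\|BR^{1/2}\|$. If $PB+BR=Z$, then*
$$\|B\|_{P,R}\le\tfrac12\big(\|P^{-1/2}Z\|+\|ZR^{-1/2}\|\big),\tag{6}$$
$$\|B\|_{P,R}\le c\,\omega_m(u)\min\big\{\|P^{-1/2}Z\|,\|ZR^{-1/2}\|\big\}.\tag{7}$$

*Proof.* We have $B=\mathcal S(Z):=\int_0^\infty e^{-tP}Ze^{-tR}\,dt$. The map $\mathcal S$ commutes with left multiplication by functions of $P$ and right multiplication by functions of $R$. For a unit vector $v$ we have $\int_0^\infty\|P^{1/2}e^{-tP}v\|^2dt=\frac12$, and likewise for $R$. Cauchy–Schwarz therefore gives
$$\|P^{1/2}\mathcal S(Z)R^{1/2}\|\le\tfrac12\|Z\|.$$
Applied to $ZR^{-1/2}$ and to $P^{-1/2}Z$, this proves (6). To obtain (7), it remains to bound $\|P\mathcal S(Z)\|$ and $\|\mathcal S(Z)R\|$ by $c\,\omega_m(u)\|Z\|$. These two operators sum to $Z$, so we treat only the second.

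Let $\Pi_i$ and $\Pi'_i$ be the spectral projections of $P$ and $R$ for $[2^i,2^{i+1})$. Since $\|\mathcal S(\Pi_iZ\Pi'_j)\|\le\|Z\|/(2^i+2^j)$, the $(i,j)$ block of
$$\mathcal S(Z)R-\sum_{i<j}\Pi_iZ\Pi'_j$$
has norm at most $2^{1-|i-j|}\|Z\|$. For $i<j$, we use here that it is a block of $-P\mathcal S(Z)$. Blocks with the same $i-j$ have orthogonal domains and ranges, so the whole difference has norm at most $6\|Z\|$.

The subtracted sum has the form $\sum_{j=1}^nQ_jZQ'_j$. Here the $Q_j$ are increasing projections, the $Q'_j$ are mutually orthogonal projections, and $n\le\min\{m,2+\log_2(1+u)\}$. For a middle index $h$, remove the term $Q_hZ\sum_{j\ge h}Q'_j$, whose norm is at most $\|Z\|$. What remains is the orthogonal direct sum of $\sum_{j<h}Q_jZQ'_j$ and $\sum_{j>h}(Q_j-Q_h)ZQ'_j$. Induction bounds the norm by $(1+\log_2n)\|Z\|$. □

### 3.2. The cubic equation

**Proposition 3.2.** *Let $S\succeq0$ be a bounded operator on $\mathcal F$, and let $\nu,\eta>0$. Let $X,X':\mathbb R^m\to\mathcal F$ have norms at most $\sqrt\nu$, and put*
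$$\Delta T=T(X)-T(X'),\qquad E=S\,\Delta T+X-X'.$$
*If $\|(S+I/\nu)^{-1/2}E\|\le\eta$, then*
$$\|X^TX-X'^TX'\|+\|S^{1/2}\Delta T\|\le c\,\eta\,\omega_m(\nu/\eta).$$

*Proof.* Replacing $S$ by $S+\epsilon I$ and letting $\epsilon\to0$, we may assume that $S$ is invertible. Let $M=(X+X')/2$ and $A=X-X'$, and put
$$R_0=M^TM+\tfrac14A^TA=\tfrac12(X^TX+X'^TX')\preceq\nu I.$$
Expansion gives the exact identity
$$\Delta T=MM^TA+AR_0+MA^TM.$$

Let $F=(S+I/\nu)^{-1}E$ and $U=F/\nu$. Then $E=SF+U$, $\|S^{1/2}F\|\le\eta$ and $\|U\|\le\eta/\sqrt\nu$. The operator $B=A-U$ satisfies
$$S^{-1}B+\Delta T=F.\tag{8}$$
Set $t=\min\{\eta,\nu\}$, $P=S^{-1}+MM^T+tI$ and $R=R_0+tI$. Equation (8) becomes
$$PB+BR=\underbrace{F-MM^TU-MU^TM}_{Z_1}-\underbrace{UR_0}_{Z_2}-\underbrace{MB^TM}_{Z_3}+2tB.$$
We bound the contribution of each term to $\beta=\|B\|_{P,R}$. The operators $P^{-1/2}S^{-1/2}$, $P^{-1/2}M$ and $MR^{-1/2}$ all have norm at most one.

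First, $\|P^{-1/2}Z_1\|\le3\eta$ and $\|Z_2R^{-1/2}\|\le\eta$. The condition number of $R$ is at most $1+\nu/t$. By (7), these two terms contribute at most $c\eta\,\omega_m(\nu/\eta)$.

Next,
$$\|P^{-1/2}Z_3\|\le\|M^TB\|\le\|P^{1/2}B\|,\qquad \|Z_3R^{-1/2}\|\le\|BM^T\|\le\|BR^{1/2}\|.$$
By (6), the term $Z_3$ contributes at most $\beta/2$.

Finally, $R_0\succeq A^TA/4$ gives $\|A\|^2\le2\|AR_0^{1/2}\|\le2(\beta+\eta)$. By (6), the last term contributes at most
$$2\sqrt t\,\|B\|\le2\sqrt t\,\|U\|+8t+\tfrac18\|A\|^2\le11\eta+\tfrac14\beta.$$

Adding the contributions gives $\beta\le c\eta\,\omega_m(\nu/\eta)$. Now $X^TX-X'^TX'=M^TA+A^TM$ has norm at most $2(\beta+\eta)$, and (8) gives $\|S^{1/2}\Delta T\|\le\eta+\beta$. □

### 3.3. The learned kernel is stable

**Theorem 3.3.** *Let $p=2$, $\delta=\|Y-Y'\|>0$ and $r=\max\{\|Y\|,\|Y'\|\}$. For every $K\succeq0$ and $\lambda>0$,*
$$\sqrt\lambda\,\|L-L'\|+\|\widehat Y-\widehat Y'\|\le c\,\delta\log\Big(2+\min\big\{m,\log(1+r/\delta)\big\}\Big).$$

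*Proof.* Subtract the two instances of (5), and apply Proposition 3.2 with $S=\Phi^T\Phi/\lambda$ and $E=\Phi^T\Delta Y/(\sqrt2\lambda)$. We may take $\eta=\delta/\sqrt{2\lambda}$ and, by (4), $\nu=r/\sqrt{8\lambda}$. For the fitted values, note that $\|\Delta\widehat Y\|=\sqrt{2\lambda}\,\|S^{1/2}\Delta T\|$. □

**Proposition 3.4.** *For $m\ge2$ and $0<\delta\le c_04^{-m}$, there are data with $\lambda=1/8$, $r\le1$ and $\|Y-Y'\|\le\delta$ such that $\|L-L'\|\ge c\,\delta\log m$.*

*Proof.* Let $Y=\operatorname{diag}(2^{-1},\dots,2^{-m})$ and $K=Y^{-1}/8$. Then $C=4Y$ and $L=Y$ satisfy (2) and (3), and $2\widehat Y=Y$. Let $E_{ij}=1/(\pi(i-j))$ for $i\ne j$ and $E_{ii}=0$. Hilbert's inequality gives $\|E\|\le1$. Put $Y'=Y+\delta E$ and $\Gamma=L'-L$.

By Lemma 2.1(b) and Theorem 3.3, both $\|2\widehat Y'-Y'\|$ and $\|\Gamma\|$ are at most $c\delta\sqrt m$. Equation (4) therefore gives $Y\Gamma+\Gamma Y=\delta(YE-EY)+O(m\delta^2)$. Up to a matrix of norm $O(2^mm\delta^2)=O(c_0\delta)$, it follows that $\Gamma$ has zero diagonal and off-diagonal entries
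$$\delta\,\frac{2^{-i}-2^{-j}}{2^{-i}+2^{-j}}\,E_{ij}\le-\frac{\delta}{3\pi|i-j|}.$$
Testing on a constant vector proves the claim. □

When $m$ is too large for this proposition, one can use about $\log_4(c_0/\delta)$ outputs and pad $Y$ with zero columns. Thus Theorem 3.3 is sharp, up to a constant, jointly in $m$ and small $\delta$.

## 4. How many examples are needed

We keep $p=2$. Let the examples be independent, and let $\mathcal D$ be the average of their distributions. This covers i.i.d. sampling, a fixed number of examples per class, and fixed designs. Assume that $\|y\|\le b$ and $\mathbb E_{\mathcal D}\,yy^T\preceq s^2I$, where $0<s\le b$, and let $\Sigma=\mathbb E_{\mathcal D}\,\varphi\varphi^T$.

Fix a scale $\nu>0$ with $2\|L_*\|\le\nu\le s/\sqrt\mu$, which is possible by (4). Define
$$\gamma=\frac\mu\nu,\qquad N=\sup_x\varphi(x)^T(\Sigma+\gamma I)^{-1}\varphi(x),\qquad d=N+\frac{b^2}{s^2}.$$
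Here $N$ is the maximal degrees of freedom of scalar ridge regression with parameter $\gamma$ (compare Bach, 2013). For balanced classes with indicator labels, $b=1$ and $s^2=1/m$, so $d=N+m$.

### 4.1. Upper bound

**Theorem 4.1.** *Let $0<\beta<1$, and suppose that*
$$\varepsilon:=\frac{s}{\nu\sqrt\mu}\sqrt{\frac{d\log(2d/\beta)}{\ell}}\le c_0.$$
*Then $\|L-L_*\|\le c\,\nu\,\varepsilon\,\omega_m(1/\varepsilon)$ with probability at least $1-\beta$.*

We use Bernstein's inequality with intrinsic dimension (Tropp, 2015, Theorem 7.3.1; Minsker, 2017), in the following form. Let $Z_i$ be independent Hilbert–Schmidt operators with $\|Z_i\|\le a$. Suppose that $\sum\mathbb EZ_iZ_i^T$ and $\sum\mathbb EZ_i^TZ_i$ have norm at most $v$ and trace at most $dv$, where $d\ge1$. Then, with $t=\log(2d/\beta)$,
$$\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|\le c(\sqrt{vt}+at)\tag{9}$$
with probability at least $1-\beta/2$. Our use of it follows the usual analysis of ridge regression (Caponnetto & De Vito, 2007).

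*Proof of Theorem 4.1.* Let $e=y-W_*^T\varphi(x)$ and $\psi=(\Sigma+\gamma I)^{-1/2}\varphi(x)$. By Lemma 2.1,
$$W_*^T\Sigma W_*+\mathbb E_{\mathcal D}\,ee^T+4\mu L_*^2\preceq s^2I,\qquad \gamma W_*^TW_*=2\gamma L_*^3\preceq\mu L_*^2.$$
Hence $\mathbb E_{\mathcal D}\,ee^T\preceq s^2I$ and $\|W_*^T\varphi(x)\|^2\le s^2N$, so that $\|e\|^2\le2s^2d$. Also $\|\psi\|^2\le N$ and $\mathbb E_{\mathcal D}\,\psi\psi^T\preceq I$. Put
$$\widehat\Sigma=\frac1\ell\Phi^T\Phi,\qquad \Xi=\frac1\ell\sum_i\varphi(x_i)e_i^T-\mathbb E_{\mathcal D}\,\varphi e^T.$$
Apply (9) to $\psi_i\psi_i^T$ with $(a,v)=(d,\ell d)$, and to $\psi_ie_i^T$ with $(a,v)=(\sqrt2sd,\,2s^2\ell d)$. Since $dt/\ell\le c_0^2$, with probability at least $1-\beta$ we have
$$\widehat\Sigma+\gamma I\succeq\tfrac12(\Sigma+\gamma I),\qquad \|(\Sigma+\gamma I)^{-1/2}\Xi\|\le c\sqrt\mu\,\nu\varepsilon.\tag{10}$$

Subtracting the population version of (5) from the sample version gives
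$$\frac{\widehat\Sigma}{\mu}\big(T(X)-T(X_*)\big)+X-X_*=\frac{\Xi}{\sqrt2\,\mu}.$$
Let $\nu'=\max\{\nu,\|L\|\}$. By (10), $\widehat\Sigma/\mu+I/\nu'\succeq\frac{\nu}{2\mu\nu'}(\Sigma+\gamma I)$. Proposition 3.2 therefore applies at scale $\nu'$ with $\eta=c\nu'\varepsilon$, and yields
$$\|L-L_*\|\le c\,\nu'\varepsilon\,\omega_m(1/\varepsilon)\le\nu'/4.$$
Thus $\|L\|\le\nu/2+\nu'/4<\nu'$, which forces $\nu'=\nu$. □

For $m$ balanced classes, the required sample size is proportional to $(N+m)\log(N+m)$. An argument based on convexity must instead bound the operator in (10) in Frobenius norm, which puts $Nm$ in place of $N+m$.

### 4.2. Lower bound

Suppose that each class $a$ supplies $k$ examples. Their feature vector is the $a$-th basis vector of $\mathbb R^m$ with probability $q_a$, and zero otherwise. Take $\mu=1/m$ and $\nu=1$, so that $d\le2m$. Theorem 4.1 gives error $\sqrt{(\log m)/k}$, up to a constant and an iterated logarithm.

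**Proposition 4.2.** *Let $m\ge4$ and $\epsilon\le c_0$. If an estimator is within $\epsilon$ of $L_*$ in spectral norm with probability at least $3/4$ for every $q$, then $k\ge c\,\epsilon^{-2}\log m$.*

*Proof.* The population equation (5) has the diagonal solution with $q_aX_{aa}^3+X_{aa}=q_a/\sqrt2$. By Proposition 3.2 with $\eta\to0$, this solution determines $L_*=X^TX$. The derivative of $X_{aa}^2$ with respect to $q_a$ is bounded below by a positive constant on $[1/2,3/4]$.

Consider the $m$ hypotheses in which one $q_a$ equals $1/2+c\epsilon$ and the others equal $1/2$. For a suitable $c$, their kernels are more than $2\epsilon$ apart. Their pairwise Kullback–Leibler divergences are $O(k\epsilon^2)$. Fano's inequality gives $\frac34\log m\le O(k\epsilon^2)+\log2$. □

## 5. Other penalties

In this section $\lambda=1$ unless stated otherwise. Call $(K,Y)$ *$\kappa$-regular* if $\|Y\|\le\kappa$ and the eigenvalues of both $K$ and the learned $L$ lie in $[1/\kappa,\kappa]$. For invertible $K$, put $X=K^{1/2}C/\sqrt2$. By (2) and (3), a matrix $L\succ0$ is optimal exactly when
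$$X^TX=L^{p-1},\qquad K^{-1}X+XL=K^{-1/2}Y/\sqrt2.\tag{11}$$

We use the representation
$$x^\theta=\frac{\sin\pi\theta}{\pi}\int_0^\infty t^\theta\Big(\frac1t-\frac1{t+x}\Big)dt,\qquad0<\theta<1.\tag{12}$$
It shows that $A\mapsto A^\theta$ is Lipschitz in spectral norm on matrices bounded below by a positive constant. Also, $\|A^\theta-B^\theta\|\le\|A-B\|^\theta$ for all $A,B\succeq0$ (Bhatia, 1997, Chapter X).

### 5.1. Upper bounds

Lemma 2.1 gives $2L^{p+1}=\widehat Y^TK^{-1}\widehat Y$ and $\|\Delta\widehat Y\|\le\sqrt m\,\|\Delta Y\|$. Consequently, for every $p\ge1$, two $\kappa$-regular data sets with the same $K$ satisfy
$$\|L-L'\|\le c_{\kappa,p}\sqrt m\,\|Y-Y'\|.\tag{13}$$

**Proposition 5.1.** *For $p\ge2$, inequality (13) holds without the factor $\sqrt m$.*

*Proof.* The map $h_t(X)=tX(X^TX+tI)^{-1}$ is nonexpansive in spectral norm. Indeed, it is a block of
$$\frac t2\sum_\pm(\widetilde X\pm i\sqrt t\,I)^{-1},\qquad \widetilde X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},$$
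and each resolvent is $1/t$-Lipschitz in $\widetilde X$.

Let $u,v$ be leading singular vectors of $\Delta X$. Then $u^T(\Delta X-h_t(X)+h_t(X'))v\ge0$. Integrating as in (12) gives $u^T\Delta\big(X(X^TX)^\theta\big)v\ge0$ for $0<\theta<1$, and by continuity for $\theta=1$. Take $\theta=1/(p-1)$. By (11),
$$\|\Delta X\|/\kappa\le u^TK^{-1}\Delta X\,v\le\sqrt\kappa\,\|\Delta Y\|.$$
The claim follows from $L=(X^TX)^\theta$. □

### 5.2. The trace penalty is unstable

**Theorem 5.2.** *For each $0<\alpha<1/2$ there are $p_0>1$ and $\kappa$ with the following property. For every $p\in[1,p_0]$ and every $m=6\cdot2^h-2$, there are $\kappa$-regular data $(K,Y)$ and $(K,Y')$, with $\ell=2m$, and indices $a\ne b$, such that*
$$\|Y-Y'\|\le\kappa m^{-\alpha},\qquad L_{ab}\ge1/\kappa,\qquad L'_{ab}\le-1/\kappa.$$

By (13), no exponent above $1/2$ is possible. The theorem includes penalties with $p>1$, for which the objective is smooth and strongly convex near these solutions. For $p=1$ we have $W^TW=2L^2$, so the nuclear norm regression estimate itself also moves by a constant.

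The proof constructs the two solutions first and the input kernel last. The mismatch between the solutions is passed from each vertex of a tree to its two children, until it survives only at the leaves, where it is small in spectral norm. This is modeled on the flows that witness nonamenability of a tree (Block & Weinberger, 1992).

*Proof of Theorem 5.2.* Let $\rho=4^{-\alpha}\in(1/2,1)$. Implied constants depend only on $\alpha$. For symmetric matrices, $\asymp$ means two-sided comparison in the semidefinite order.

*Step 1: a block of order three.* The matrix $\rho I-\frac{1+\rho}3\mathbf 1\mathbf 1^T$ has eigenvalues $-1,\rho,\rho$ and positive diagonal. It is therefore the sum of an upper and a lower triangular matrix, each with distinct positive diagonal entries.

Conjugate the sum so that the second summand becomes a positive diagonal matrix $Z_0$. The first summand then equals $GD_0G^{-1}=(GG^T)(G^{-T}D_0G^{-1})$ for some invertible $G$ and positive diagonal $D_0$. We obtain $\Lambda_0,H_0,Z_0\succ0$ and an invertible $V_0$ such that
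$$\Lambda_0H_0+Z_0=V_0\operatorname{diag}(-1,\rho,\rho)V_0^{-1}.$$

*Step 2: the tree.* Give each vertex $v$ of the complete binary tree of depth $h$ three coordinates $(v,0),(v,1),(v,2)$. Add one further coordinate $\star$, for a total of $m$. Define block diagonal matrices whose blocks at a vertex of depth $j$ are
$$\Theta=\rho^{j/2}I,\quad\Lambda=\Lambda_0,\quad H=\rho^jH_0,\quad Z=\rho^jZ_0,\quad V=V_0.$$
At $\star$, let $\Theta=\Lambda=V=1$ and $H=Z=1/2$.

The matrix $V^{-1}(\Lambda H+Z)V$ is diagonal. Pair $\star$ with $(\text{root},0)$. For $i=1,2$, pair $(v,i)$ with coordinate $0$ of the $i$-th child of $v$. On each pair, the diagonal entries are $(w,-w)$ for some $w>0$. On that pair, set
$$\Gamma_0=\sqrt w\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\Omega_0=\sqrt w\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$
so that $\Gamma_0\Omega_0=\operatorname{diag}(-w,w)$. All other entries of $\Gamma_0$ and $\Omega_0$ are zero.

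Let $\Gamma=\tau V\Gamma_0V^T$ and $\Omega=\tau^{-1}V^{-T}\Omega_0V^{-1}$. Here $\tau>0$ is chosen, independently of $h$, so that $\|\Gamma\|$ is at most half the least eigenvalue of $\Lambda$. Then $\Gamma$ is symmetric and $\Omega$ is skew-symmetric. The unpaired coordinates belong to leaves, so
$$J:=\Lambda H+Z+\Gamma\Omega$$
is supported on the leaf blocks and has norm $O(\rho^h)$. Since $\Theta$ commutes with $V$,
$$\|\Gamma\Theta^{-1}\|+\|\Omega\Theta^{-1}\|=O(1),\qquad\|J\Theta^{-1}\|=O(\rho^{h/2})=O(m^{-\alpha}).\tag{14}$$

Our kernels are $L=\Lambda+\Gamma$ and $L'=\Lambda-\Gamma$, and both are $\asymp I$. Between $\star$ and the root block, $\Lambda$ vanishes and $\Gamma$ equals $\tau$ times the first column of $V_0$. This gives the required entry, after exchanging $L$ and $L'$ if necessary.

*Step 3: a correction for $p>1$.* Let $\theta=p-1\le1/2$, and put
$$Q_1=\tfrac14(L^\theta-L'^\theta),\qquad Q_2=\tfrac14(L^\theta+L'^\theta-2\Lambda^\theta).$$
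Both vanish when $p=1$. Adding the commutator identities $[L,L^\theta]=0$ and $[L',L'^\theta]=0$ gives $[\Lambda,Q_2]+[\Gamma,Q_1]=0$. Thus $\Lambda Q_2+\Gamma Q_1$ is symmetric.

The resolvents $R_\pm=(tI+\Lambda\pm\Gamma)^{-1}$ and $R=(tI+\Lambda)^{-1}$ satisfy
$$R_+-R_-=-(R_++R_-)\Gamma R,\qquad R_++R_--2R=R\Gamma(R_++R_-)\Gamma R.$$
Since $R$ commutes with $\Theta$, equations (12) and (14) give $\|Q_1\Theta^{-1}\|+\|\Theta^{-1}Q_2\Theta^{-1}\|=O(\theta)$.

For a small $\sigma>0$, let $p_0=1+\sigma^2$ and define
$$\widetilde H=\sigma H+Q_2,\qquad\widetilde Z=\sigma Z-\Lambda Q_2-\Gamma Q_1,\qquad\widetilde\Omega=\sigma\Omega+Q_1.$$
For $p\le p_0$ we then have
$$\Lambda\widetilde H+\widetilde Z+\Gamma\widetilde\Omega=\sigma J,\qquad\widetilde H\asymp\widetilde Z\asymp\sigma\Theta^2,\qquad\|\widetilde\Omega\Theta^{-1}\|=O(\sigma).\tag{15}$$

*Step 4: the data.* Let $M_1=\widetilde H^{-1/2}\widetilde\Omega^T$. By (15), $\|\widetilde H\|+\|M_1\|^2=O(\sigma)$. Fix $\sigma$, depending only on $\alpha$, small enough that
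$$M_2=\big(\tfrac12(L^\theta+L'^\theta)-\widetilde H-M_1^TM_1\big)^{1/2}$$
exists. Put
$$M=\begin{pmatrix}M_1\\M_2\end{pmatrix},\qquad A=\begin{pmatrix}\widetilde H^{1/2}\\0\end{pmatrix},\qquad X=M+A,\qquad X'=M-A.$$
The matrix $M^TA=\widetilde\Omega$ has symmetric part $Q_1$. Hence $X^TX=L^\theta$ and $X'^TX'=L'^\theta$.

Now let
$$D_1=\widetilde H^{-1/2}\widetilde Z\widetilde H^{-1/2},\qquad D_2=-M_2\Gamma\widetilde H^{-1/2},\qquad D=\begin{pmatrix}D_1&D_2^T\\D_2&I+D_2D_1^{-1}D_2^T\end{pmatrix}.$$
By (14) and (15), $D_1\asymp I$ and $\|D_2\|=O(1)$. The Schur complement of $D_1$ in $D$ is $I$, so $D\asymp I$. Define
$$K=D^{-1},\qquad Y=\sqrt2K^{1/2}(DX+XL),\qquad Y'=\sqrt2K^{1/2}(DX'+X'L').$$
By (11), the learned kernels are exactly $L$ and $L'$. Both data sets are $O(1)$-regular. Finally, the transpose of the identity in (15) gives
$$\frac{K^{-1/2}(Y-Y')}{2\sqrt2}=DA+A\Lambda+M\Gamma=\begin{pmatrix}\sigma\widetilde H^{-1/2}J^T\\0\end{pmatrix}.$$
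By (14) and (15), this has norm $O(m^{-\alpha})$. □

### 5.3. Independent noise

We now compare the two penalties on the same random sample. Each estimate is measured against its own population kernel.

**Corollary 5.3.** *Fix $\alpha$ and $p$ as in Theorem 5.2, and let $m\to\infty$ along the values given there. There are regression problems in which every input is observed $k=\lceil m^\alpha\rceil$ times, with independent, centered, uniformly bounded noise, such that:*

*(a) with penalty $p$, $\|L-L_*\|\ge1/(2\kappa)$ with probability tending to one;*

*(b) with the Frobenius penalty, $\|L-L_*\|\to0$ in probability.*

*Proof.* Rotate the rows of the data in Theorem 5.2 so that $K=\operatorname{diag}(a_1,\dots,a_{2m})$. This does not change the learned kernels. Let $y_i,y'_i$ be the rows of $Y,Y'$, and put
$$z_i=\tfrac12(y_i+y'_i)-\tfrac k2(y_i-y'_i),\qquad z'_i=\tfrac12(y_i+y'_i)+\tfrac k2(y_i-y'_i).$$
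The matrices with these rows have norm $O(1)$, and
$$y_iy_i^T+z_iz_i^T/k=y'_iy_i'^T+z'_iz_i'^T/k=:G_i^\circ.$$

Let $n=m^6$. Use inputs $(i,j)$, for $i\le2m$ and $j\le n$, with orthogonal features of squared norm $na_i$. In the first problem, each observation at $(i,j)$ is $y_i\pm z_i$ with an independent fair sign. In the second, it is $y'_i\pm z'_i$. Take $\mu=1/(2m)$, so that $\ell=2mnk$ and $\lambda=nk$.

Let $\bar y_{ij}$ be the mean observation at $(i,j)$. Up to a constant, the reduced objective is
$$\frac12\sum_i\big\langle(a_iL+I)^{-1},G_i\big\rangle+\frac{\operatorname{tr}L^p}{p},\qquad G_i=\frac1n\sum_j\bar y_{ij}\bar y_{ij}^T.\tag{16}$$
The population objectives have $G_i=y_iy_i^T$ and $G_i=y'_iy_i'^T$. Their minimizers are thus the two kernels of Theorem 5.2. Let $L^\circ$ minimize (16) with $G_i=G_i^\circ$. One of the two population kernels is at distance at least $1/\kappa$ from $L^\circ$, and we select that problem.

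Objective (16) is also that of (1) with $\lambda=1$, input matrix $K\otimes I_m$, and labels obtained by stacking the matrices $G_i^{1/2}$. The matrix $G_i$ has mean $G_i^\circ$ and averages $n$ bounded independent terms supported on a fixed plane. The expected trace norm of $G_i-G_i^\circ$ is therefore $O(m^{-3})$.

Powers & Størmer (1970) proved that $\|A^{1/2}-B^{1/2}\|_F^2\le\operatorname{tr}|A-B|$ for $A,B\succeq0$. Hence the stacked labels for $G_i$ and $G_i^\circ$ differ by $O_P(1/m)$ in Frobenius norm, while each has Frobenius norm $O(\sqrt m)$. Lemma 2.1 gives $\|L^{p+1}-(L^\circ)^{p+1}\|=O_P(m^{-1/2})$. Thus $\|L-L^\circ\|\to0$ in probability, which proves (a).

For (b), apply Theorem 4.1 with $b=O(1)$, $s^2$ a constant multiple of $1/m$, $\nu=s/\sqrt\mu$ and $\beta=1/m$. Since $N\le2mn$, we obtain $\nu=O(1)$ and $\varepsilon=O(\sqrt{(\log m)/k})\to0$. □

## 6. Conclusions

The choice of penalty affects whether a learned output kernel can be reliably interpreted when there are many outputs. With the Frobenius penalty, the kernel is as stable in spectral norm as the matrix absolute value, whatever the input kernel, and logarithmically many examples per class can suffice. With the trace penalty, perturbations can be amplified by almost $\sqrt m$, even on well conditioned data.

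Our constants are not optimized, so the bounds do not certify a particular graph drawn from 30 examples per class. The instability is a worst-case statement and need not occur on typical data. We have proved dimension-free stability on regular data for $p\ge2$ and its failure for $p$ near $1$. The location of the transition between these ranges remains open.
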